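# Simultaneous Swaps on Graphic Matroids

Claude

*Autonomous unpublished manuscript*

**Abstract.** A swap replaces one edge of a spanning tree by a nontree edge. Call a set of swaps a *batch* if executing any subset of it gives a spanning tree. We ask how many batches are needed to change one spanning tree of a graph into another. On $n$ vertices $\log_\phi n$ batches suffice, where $\phi$ is the golden ratio, and an infinite family of 4-regular graphs requires $\frac12\log_\phi n-O(1)$. On a graph of treewidth $w$, $O(w^2)$ batches suffice, independent of $n$. On every planar graph of treewidth $w\ge2$, the farthest pair of trees is $\Theta(\log w)$ batches apart. It follows that the worst case over a minor-closed class is bounded if the class omits some planar graph, and is $\Theta(\log n)$ otherwise.

## 1. Introduction.

Gabow and Xu [GX, Section 2] point out a basic difference between matroid intersection and bipartite matching. In a graphic matroid two swaps can each be valid, although executing one invalidates the other. Their algorithm avoids this by means of topological numbers, which force a triangular pattern on the fundamental cycles of the swaps it executes. This paper asks how far such mutually compatible swaps can move a spanning tree.

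Call a set of swaps a *batch* if every subset of it can be executed. The swaps of a batch can be performed in any order, with no coordination, and a spanning tree is present at all times. On a graphic matroid the batches are exactly the triangular sets (Lemma 2.1). Let $\rho(G)$ be the least number such that any spanning tree of $G$ can be changed into any other by at most $\rho(G)$ batches. Throughout, $n$ is the number of vertices of $G$ and $w$ is its treewidth.

Matroids in which one batch always suffices are called strongly base orderable. They include the partition matroids of bipartite matching, and their intersections have covering properties that fail in general [DM]. A graphic matroid is strongly base orderable exactly when the graph has no $K_4$ minor. (See [BS], which studies other relaxations of the notion.) Thus $\rho(G)\le1$ if and only if $w\le2$.

For arbitrary graphs the closest result we know is due to Hörsch, Imolay, Mizutani, Oki and Schwarcz [HIM, Theorem 5.27]. If $A$ and $B$ are spanning trees with $|A-B|\ge3k^3$, then some batch of $k$ swaps moves $A$ toward $B$. Repeating this gives $\rho(G)=O(n^{2/3})$. We know of no earlier lower bound beyond the value two given by $K_4$.

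We replace $3k^3$ by $3k-2$, and we prove $\rho(G)\le\log_\phi n$. These two arguments are short. The logarithmic bound is optimal to within a factor of two, asymptotically. The hard instances are circulant graphs defined by consecutive Fibonacci numbers. The proof draws the graph on a torus and shows that a batch accomplishes only a bounded number of steps of Euclid's algorithm on the slopes of the fundamental cycles.

Our main results relate $\rho$ to treewidth. Every graph has $\rho(G)\le4w^2+2w+1$. Every planar graph with $w\ge2$ has

$$\rho(G)=\Theta(\log w),$$

with absolute constants. This determines $\rho$ up to a constant factor for each individual planar graph. The lower bound does not extend to all graphs, since every spanning tree of $K_n$ is one batch from a fixed star. Together the results classify minor-closed classes: $\rho$ is bounded on a class that omits a planar graph, and reaches $\Theta(\log n)$ on any other. We do not determine the worst case over all graphs of treewidth $w$. It lies between $\Omega(\log w)$ and $O(w^2)$.

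Other forms of simultaneous exchange are studied in [GKP, NPTZ]. There a round must end in a spanning tree, but its partial executions need not. Loop-free route updating [LMS] does constrain partial executions. In that problem, however, the edges are directed and each old edge has a prescribed replacement.

Several of our tools are borrowed. The hooking rule of Section 2 and its two-round analysis come from parallel connectivity algorithms [SV, LT]. Measuring the distance between slopes by intersection numbers, and passing between the torus and the four-punctured sphere, are standard in the theory of the curve complex [FM, MM]. Section 5 uses the shortcut partitions of [CCL] and the relations between treewidth and tree-length in [CDN, DG].

Section 2 gives the upper bounds in terms of $n$. Section 3 proves the lower bounds. Section 4 treats bounded treewidth, and Section 5 treats planar graphs. We close this section with notation.

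Graphs are connected and may have loops and parallel edges. For a subgraph $T$ and a vertex set $X$, $T[X]$ is the subgraph of $T$ induced by $X$. An edge is *inside* $X$ if both its ends are in $X$, and it *leaves* $X$ if exactly one is. The set $N(X)$ consists of the neighbors of $X$ in $G$ that are not in $X$. The Fibonacci numbers are $F_1=F_2=1$, $F_3=2,\dots$, and $\phi=(1+\sqrt5)/2$.

For a spanning tree $T$ and an edge $f\notin T$, let $C_T(f)$ be the fundamental cycle of $f$. A *swap* is a pair $(e,f)$ with $e\in T\cap C_T(f)$. To *execute* it is to remove $e$ and insert $f$. A *batch* for $T$ is a set of swaps, no two sharing an edge, such that executing any subset gives a spanning tree.

Three properties follow from the definition.

- The reverse of a batch is a batch.
- A batch in a connected spanning subgraph of $G$, or in the contraction $G/R$ by a forest $R$, gives a batch in $G$.
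- If $G^*$ is a planar dual of $G$ then $\rho(G^*)=\rho(G)$, because their spanning trees are complementary.

## 2. Batches.

This section characterizes batches and gives a general procedure for constructing them. The characterization is the standard unique-matching criterion [S, Chapter 39], together with its converse for binary matroids.

**Lemma 2.1.** Swaps $(e_i,f_i)$ for $T$, no two sharing an edge, form a batch if and only if they can be numbered so that

$$e_j\notin C_T(f_i)\quad\text{whenever } i<j. \tag{1}$$

**Proof.** Define a matrix $M$ over $GF(2)$ by setting $M_{ij}=1$ when $e_j\in C_T(f_i)$. Its diagonal entries are one. Executing a subset of the swaps gives a spanning tree exactly when the corresponding principal submatrix is nonsingular. Under (1), all these submatrices are triangular.

If no numbering satisfies (1), the digraph of nonzero off-diagonal entries has a cycle. A shortest cycle has no chords. The determinant of its principal submatrix therefore has exactly two nonzero terms, and it vanishes. ∎

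The following *hooking procedure* inserts a given forest $R$ into a spanning tree $T$. First contract $R\cap T$, so that the two are disjoint. Root $T$, and order the vertices so that parents precede children.

A *fragment* is a component of the spanning subgraph formed by the edges inserted so far. Fragments are ordered by their first vertices. The current tree will always consist of the inserted edges and one *exit edge* for each fragment except the first. The exit edge joins the fragment's first vertex to its parent in $T$, so it leads to an earlier fragment.

In one round, consider each fragment that is joined by an edge of $R$ to an earlier fragment. It *hooks* to the earliest such fragment, swapping its exit edge for that edge of $R$. Whichever of these swaps are executed, every fragment but the first has an edge to an earlier one. Hence each round is a batch.

**Theorem 2.1.** Any spanning tree $A$ can be changed into any spanning tree $B$ by $k$ batches, where $F_{k+2}\le|A-B|+1$. Only edges of $A-B$ are removed and only edges of $B-A$ are inserted. In particular $\rho(G)\le\log_\phi n$.

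**Proof.** Run the procedure with $T=A$ and $R=B$. Let $c_i$ be the number of fragments after $i$ rounds, so $c_0=|A-B|+1$.

Suppose $c_i\ge2$. In the next round $c_i-c_{i+1}$ fragments hook. Consider a fragment $K$ that neither hooks nor receives a hook. Each of its neighbors in $R$ hooks to a fragment earlier than $K$, so $K$ hooks in the following round. Thus $c_{i+2}$ is at most the number of fragments that received a hook, and $c_{i+2}\le c_i-c_{i+1}$.

If the procedure takes $k\ge1$ rounds, then $c_k=1$ and $c_{k-1}\ge2$. The recurrence gives $c_0\ge F_{k+2}\ge\phi^k$. ∎

Shallow forests can be inserted quickly regardless of their size.

**Lemma 2.2.** If $R$ is a rooted forest in $G$ of depth at most $D$, where $D\ge1$, then $\rho(G)\le\rho(G/R)+4(1+\log_2D)$.

**Proof.** The procedure inserts a forest of stars in two rounds. After the first round each center is in the fragment of the earliest vertex of its star. In the second round all remaining leaves hook to that fragment.

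The edges of $R$ from vertices of odd depth to their parents form a forest of stars. Insert and contract them. This reduces the depth to at most $\lfloor D/2\rfloor$. Repeating, any spanning tree reaches a tree containing $R$ in at most $2(1+\log_2D)$ batches. Do this for both given trees, and connect the results in $G/R$. ∎

We also record the improved bound for a single batch.

**Theorem 2.2.** If $|A-B|\ge3k-2$, then $A$ has a batch of $k$ swaps that remove edges of $A-B$ and insert edges of $B-A$.

**Proof.** Contract $A\cap B$ and root both trees at the same vertex. For each other vertex $v$, let $f_v$ be the edge to its parent $p(v)$ in $B$. Take two preorders of $A$ that visit children in opposite orders. Then $p(v)$ precedes $v$ in the first preorder, or precedes it in the second, or is a descendant of $v$ in $A$. One of these three conditions holds for at least $k$ vertices.

For either preorder, swap $f_v$ with the edge from $v$ to its parent in $A$. Both edges lead to earlier vertices, so these swaps form a batch. In the third case, swap $f_v$ with the first edge on the path of $A$ from $v$ down to $p(v)$. Numbering by decreasing depth of $v$ in $A$ gives (1). ∎

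## 3. Lower bounds.

This section proves lower bounds for arbitrary sequences of batches. The intermediate trees may use any edges of $G$. We first set up a measure of progress. Section 3.1 applies it on the torus and Section 3.2 on the sphere.

An oriented closed curve on the torus $\mathbb T=\mathbb R^2/\mathbb Z^2$ has a homology *class* in $\mathbb Z^2$. The algebraic intersection number of curves with classes $u$ and $v$ is $\det(u,v)$ [FM]. In a graph drawn on $\mathbb T$, two fundamental cycles of the same maximal forest have classes satisfying

$$|\det(u,v)|\le1. \tag{2}$$

Indeed, contracting the forest turns distinct fundamental cycles into simple loops with at most one common point.

For a nonzero class $u=(a,b)$, put $u^+=a+b\phi$ and $u^-=a-b/\phi$. Their product $a^2+ab-b^2$ is a nonzero integer. Define the *height*

$$h(u)=\tfrac12\log_\phi|u^+/u^-|.$$

Parallel classes have the same height. The class $u_0=(1,0)$ has height $0$. The class $u_t=(F_{t-1},F_t)$ has $u_t^+=\phi^t$ and $|u_t^-|=\phi^{-t}$, so its height is $t$.

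**Lemma 3.1.** Let $u,v$ be nonzero classes. If $|\det(u,v)|\le1$, their heights differ by at most $2$. If $|\det(u,v)|\le8$, their heights differ by at most $6$.

**Proof.** Put $p=|u^+v^-|$ and $q=|u^-v^+|$, and assume $p\ge q$. We have $pq\ge1$ and $u^-v^+-u^+v^-=\sqrt5\det(u,v)$. Hence $s=\sqrt{p/q}=\phi^{h(u)-h(v)}$ satisfies

$$s-1/s=(p-q)/\sqrt{pq}\le\sqrt5\,|\det(u,v)|.$$

Now use $\phi^2-\phi^{-2}=\sqrt5$ and $\phi^6-\phi^{-6}=8\sqrt5$. ∎

The next lemma is the only property of batches that the lower bounds use.

**Lemma 3.2.** Suppose a batch changes $T$ into $T'$. The edges of $G$ can be listed so that every initial segment $S$ has these properties.

(*i*) $T\cap S$ is a maximal forest of $S$.

(*ii*) $T'\cap S$ becomes a maximal forest of $S$ after adding at most one edge. No edge need be added if the last edge of $S$ lies on a cycle of $S$.

**Proof.** Number the swaps as in (1). List $T\cap T'$, then $e_1,f_1,e_2,f_2,\dots$, and then all other edges. Property (*i*) follows from (1).

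The forest $T'\cap S$ has the same size as $T\cap S$ unless $S$ ends with some $e_i$. In that case it has one edge fewer. Moreover $e_i$ then increases the rank of the segment, by (*i*), so it lies on no cycle of $S$. ∎

### 3.1. The torus.

For $t\ge5$, let $G_t$ have the integers modulo $F_t$ as vertices, with edges from each $i$ to $i+1$ and to $i+F_{t-1}$. It is the union of two Hamiltonian cycles. They can be drawn on $\mathbb T$ as the straight closed curves through the origin with classes $u_0$ and $u_t$. The $F_t$ crossing points are the vertices.

**Theorem 3.1.** $(t-2)/2\le\rho(G_t)\le t-2$.

**Proof.** The upper bound is Theorem 2.1.

For the lower bound, suppose a batch changes $T$ into $T'$. Take the first segment $S$ of Lemma 3.2 that contains a cycle of nonzero class. Its last edge lies on that cycle. Adding one edge raises the dimension of the cycle space by at most one, so all classes of cycles in $S$ lie on one line.

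The cycles of $S$ are generated by the fundamental cycles of $T$ contained in $S$. They are also generated by those of $T'$. So each tree has a fundamental cycle of nonzero class in $S$, and these two classes have the same height.

Now obtain $A$ and $B$ by deleting one edge from each Hamiltonian cycle. Then $A$ has a fundamental cycle of height $0$, and $B$ has one of height $t$. Within one tree, the heights of fundamental cycles of nonzero class differ by at most $2$, by (2) and Lemma 3.1. A sequence of $k$ batches from $A$ to $B$ involves $k+1$ trees, and consecutive trees share a height. Hence $2(k+1)\ge t$. ∎

### 3.2. The sphere.

Let $\iota$ be the map $x\mapsto-x$ on $\mathbb T$. It negates every class. Identifying $x$ with $\iota x$ gives a sphere $\mathbb S$. The quotient map is a double cover except at four branch points.

Suppose $G$ is drawn on $\mathbb S$ and misses these points. For a subgraph $S$, let $\tilde S$ be its preimage on $\mathbb T$. The preimage of a tree is two disjoint trees. The *excess* of a cycle of $\tilde G$ over a spanning tree $T$ of $G$ is its number of edges outside $\tilde T$.

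Extend $\tilde T$ to a maximal forest of $\tilde G$. A cycle of excess $a$ is a signed sum of at most $a$ fundamental cycles. So by (2), cycles of excess $a$ and $b$ over the same tree have classes satisfying

$$|\det(u,v)|\le ab. \tag{3}$$

**Lemma 3.3.** Suppose $\tilde G$ has a cycle of nonzero class, and a batch changes $T$ into $T'$. Then $\tilde G$ has two cycles with nonzero parallel classes, one of excess at most $2$ over $T$ and one of excess at most $4$ over $T'$.

**Proof.** Take the first segment $S$ of Lemma 3.2 for which $\tilde S$ has a cycle of nonzero class. Let $g$ and $\iota g$ be the two lifts of its last edge.

For an integer combination $z$ of cycles of $\tilde S$, let $c(z)$ be the coefficient of $g$ in $z-\iota z$. If $c(z)=0$, the coefficient of $\iota g$ also vanishes. Then $z-\iota z$ has class zero, by the choice of $S$. Its class is twice the class of $z$. So the class map vanishes on the kernel of the linear function $c$, and all classes in $\tilde S$ lie on one line.

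Let $R$ be any maximal forest of $S$. Each component of $\tilde S$ contains at most two trees of $\tilde R$. Thus $\tilde R$ extends to a maximal forest of $\tilde S$ by adding at most one edge per component. Some fundamental cycle of this forest has nonzero class, and it has at most two edges outside $\tilde R$.

Apply this to the two forests of Lemma 3.2. The extra edge in part (*ii*) has two lifts, so it adds at most two to the excess. ∎

**Theorem 3.2.** Every planar graph has $\rho(G)\ge\frac16\log_\phi w-O(1)$.

**Proof.** Take straight closed curves on $\mathbb T$ with classes $u_0$ and $u_t$ that miss the fixed points of $\iota$. Each is disjoint from its image under $\iota$. They therefore project to simple closed curves $\alpha,\beta$ on $\mathbb S$, which cross $2F_t$ times. By subdividing and adding edges, extend $\alpha\cup\beta$ to a simple triangulation $J$ that has $O(F_t)$ vertices and misses the branch points.

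There is an absolute constant $c$ such that a planar graph of treewidth at least $cp$ has every simple planar graph on $p$ vertices as a minor [RST]. We may assume $w$ is large. So $J$ is a minor of $G$ for some $t=\log_\phi w-O(1)$.

By Whitney's theorem, the drawing of $J$ on the sphere is unique up to homeomorphism. Hence $G$ can be drawn on $\mathbb S$, missing the branch points, so that the contracted trees lie in small disks around the vertices of $J$ and the retained edges follow those of $J$. In this drawing $G$ has cycles homotopic to $\alpha$ and $\beta$ in the complement of the branch points.

Choose a spanning tree $A$ containing all but one edge of the first cycle, and choose $B$ likewise for the second. Lifting the cycles gives one of height $0$ and excess $1$ over $A$, and one of height $t$ and excess $1$ over $B$.

Now take any sequence of $k$ batches from $A$ to $B$, and apply Lemma 3.3 to each batch. Each of the $k+1$ trees receives two cycles whose excesses have product at most $8$. By (3) and Lemma 3.1, their heights differ by at most $6$. Consecutive trees share a height, so $6(k+1)\ge t$. ∎

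## 4. Bounded treewidth.

This section bounds $\rho(G)$ in terms of $w$ alone. We first define a family of canonical trees. Section 4.1 gives a Merge Step that moves a tree toward this family. Section 4.2 gives a Thin Step that prepares an arbitrary tree so that few Merge Steps are needed. Loops are ignored.

We use the elimination tree [L] of an elimination order of width $w$, in the following form. The whole vertex set is a *cluster*. Each cluster $Y$ has a distinguished vertex $z$, and the components of $G[Y-z]$ are again clusters. We call $z$ their *anchor*. Clusters are connected, any two are nested or disjoint, and every cluster $X$ has $|N(X)|\le w$.

An edge *belongs to* $X$ if it joins $X$ to its anchor. Every edge belongs to exactly one cluster. An edge inside $X$ belongs to a proper subcluster of $X$. An edge leaving $X$ belongs to a cluster containing $X$. In particular, every vertex of $N(X)$ is the anchor of a cluster containing $X$.

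A spanning tree $T$ is *canonical* if $T[X]$ is connected for every cluster $X$. The canonical trees are obtained by choosing, independently for each cluster that has an anchor, one edge belonging to it. So any two canonical trees are at most one batch apart.

The *load* of a tree is the greatest number of its edges that belong to one cluster. If $T$ has load $\lambda$, then at most $w\lambda$ of its edges leave any cluster $X$. Hence $T[X]$ has at most $w\lambda$ components.

### 4.1. Merge Step.

**Lemma 4.1.** Every spanning tree $T$ has a batch that decreases the number of components of $T[X]$ for every cluster $X$ in which $T$ is disconnected, and increases it for no cluster.

**Proof.** Give each edge a weight equal to the size of the cluster it belongs to. Order the vertices as Prim's algorithm reaches them when run on $T$. Let $e_v$ be the edge by which $v$ is reached.

Edges inside a cluster $X$ are lighter than edges leaving it. So once the algorithm enters a component of $T[X]$, it finishes that component before going elsewhere. Each such component is therefore an interval of the order.

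If $T[X]$ is disconnected, call the first vertex of its last component the *leader* of $X$. Note that $e_v$ leaves every cluster led by $v$. For a leader $v$, let $X_v$ be the smallest cluster it leads, and let $K_v$ be the last component of $T[X_v]$. If $u\ne v$ is a leader in $K_v$, then $e_u$ is inside $X_v$ but leaves $X_u$. Hence

$$X_u\subset X_v\quad\text{and}\quad K_u\subset K_v. \tag{4}$$

We construct a family of intervals, each with an edge called its *link*, that satisfies two invariants.

(*a*) Each interval $I$ begins at a leader $v$ and is contained in $K_v$. No two intervals begin at the same vertex. The link of $I$ is inside $X_v$. It joins a vertex of $I$ to a vertex before $v$, called the *foot* of $I$.

(*b*) Any two intervals are nested or disjoint. If $I'$ is properly contained in $I$, then the foot of $I'$ is in $I$.

Start with no intervals and process the leaders $v$ from last to first. By (4), an existing interval that begins in $K_v$ lies in $K_v$, and its link is inside $X_v$. There are two cases.

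*Case 1: no such interval has its foot before $v$.* Add the interval $K_v$. For its link take any edge of $G[X_v]$ leaving $K_v$. One exists because $X_v$ is connected. Its foot is before $v$ because $K_v$ is the last component. The invariants hold.

*Case 2: some such interval has its foot before $v$.* Let $[u,y]$ be the one that begins first. Replace it by $[v,y]$, keeping its link. Invariant (*a*) follows from (4). The interval $[u,y]$ was maximal, since a larger one would begin after $v$ and yet contain its foot. So every other interval meeting $[v,y]$ lies in $[u,y]$ or lies entirely before $u$. In both situations its foot is in $[v,y]$, by (*b*) or by the choice of $u$. Thus (*b*) is preserved.

For each final interval, with first vertex $v$ and link $f$, take the pair $(e_v,f)$. The link is not in $T$, since it joins two components of $T[X_v]$. The links are distinct by (*b*).

To see that these pairs form a batch, execute any subset. We show by induction on size that every interval of the family, and also the whole vertex set, induces a connected subgraph. Partition such a set $I$ into its maximal proper subintervals from the family and the remaining single vertices. Each part is connected. Every vertex of $I$ but the first was reached from an earlier vertex of $I$. So each part but the first is joined to an earlier part, either by the edge that reached its first vertex or, using (*b*), by its link. The resulting graph is connected and has $n-1$ edges, as required.

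It remains to count components. Their number in $X$ is $|X|$ minus the number of tree edges inside $X$. If $e_v$ is inside a cluster, that cluster contains $X_v$ and hence the link. So no swap increases the count.

Say that a swap $(e,f)$ *helps* $X$ if $f$ is inside $X$ and $e$ is not. Just after $v$ is processed, its swap helps every cluster led by $v$. Suppose Case 2 changes $(e_u,f)$ into $(e_v,f)$. Both $e_u$ and $f$ are inside $X_v$. So any cluster helped by the old swap is contained in $X_v$, and the new swap also helps it. Thus every cluster in which $T$ is disconnected is helped at the end. ∎

### 4.2. Thin Step.

Fix a canonical tree $Q$. The Thin Step is given a spanning tree $T$ and a set $\mathcal X$ of clusters that have anchors. It inserts only edges of $Q$.

Process the clusters of $\mathcal X$ in order of decreasing size. Consider $X$, with anchor $z$. A component $K$ of $T[X]$ is *free* if exactly one edge of $T$ leaves $K$, that edge goes to $z$, and no previously chosen insertion has an end in $K$. Here $T$ always means the tree at the start of the step. If all components are free, declare one of them not free.

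Since $Q[X]$ is connected, the free components can be ordered so that each has an edge of $Q[X]$ to a nonfree component or to an earlier free one. In this order, swap that edge with the component's edge to $z$.

Each chosen pair is a swap. The removed edge is the only edge of $T$ leaving $K$, and the inserted edge has exactly one end in $K$. No earlier insertion has an end in $K$, so the removed edge is on no earlier fundamental cycle. By Lemma 2.1 the whole step is one batch. Let $T'$ be the resulting tree.

Now we count the edges of $T$ belonging to $X\in\mathcal X$ that survive. They go to distinct nonfree components $K$. At most one of these was merely declared not free. At most $w-1$ have another edge of $T$ to $N(X)-z$, since two such components reaching the same vertex would close a cycle. Each remaining $K$ contains an end of an earlier insertion $g_K$.

Let $T_1$ be the spanning tree obtained by executing the swaps chosen before $X$ was processed. It contains $T[X+z]$. Let $W$ be the vertex set of the component of $z$ in $T[X+z]$. The edges $g_K$ lead from $W$ to distinct components of $T_1-W$. At most $w-1$ of these components meet $N(X)-z$, and the others lie within $X$.

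When $g_K$ leads to a component within $X$, call $K$ *blocked*. Let $K^*$ be the component of $T[X]$ at the other end of $g_K$. We have proved the following.

**Lemma 4.2.** For $X\in\mathcal X$, at most $2w-1$ surviving edges belonging to $X$ go to components that are not blocked. The sets $K\cup K^*$, for $K$ blocked, are connected in $G$ and pairwise disjoint. Every edge of $T$ leaving $K^*$ goes to $N(X)-z$ and is removed by the step. ∎

**Theorem 4.1.** Every graph has $\rho(G)\le4w^2+2w+1$.

**Proof.** Color the vertices with $w+1$ colors, working from large clusters to small, so that the distinguished vertex of each cluster $Y$ differs from all vertices of $N(Y)$. Then the anchor $z$ of any cluster $X$ differs from all vertices of $N(X)-z$.

For each color, perform a Thin Step on the clusters whose anchors have that color. No component is blocked. Otherwise the step would remove an edge from $K^*$ to some $y\in N(X)-z$. That edge belongs to a cluster with anchor $y$, so $y$ would have the same color as $z$.

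After these $w+1$ batches, at most $2w-1$ tree edges outside $Q$ belong to any cluster. The load is therefore at most $2w$, and each cluster has at most $2w^2$ components. Then $2w^2-1$ Merge Steps give a canonical tree. Do this for both given trees, and join the two results by one batch. ∎

**Corollary 4.1.** Let $\mathcal C$ be a minor-closed class of graphs. If $\mathcal C$ omits some planar graph, then $\rho$ is bounded on its connected members. Otherwise the maximum of $\rho$ over its connected members with at most $n$ vertices is $\Theta(\log n)$.

**Proof.** In the first case $\mathcal C$ has bounded treewidth [RST]. In the second it contains the square grids, whose treewidth is $\sqrt n$. Apply Theorems 4.1, 3.2 and 2.1. ∎

## 5. Planar graphs.

This section matches the lower bound of Theorem 3.2 on every planar graph. Two Thin Steps reduce the load to a polynomial in $w$. We then pass to a planar dual, where contracting a shallow forest reduces the treewidth to a constant.

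**Lemma 5.1.** If $G$ is planar, two Thin Steps, each applied to all clusters that have anchors, change any spanning tree into one of load $O(w^2)$.

**Proof.** Let the steps change $T$ into $T'$ and then into $T''$. We first prove a property of $T'$:

(∗) For a cluster $X$ with anchor $z$, all but at most $2w$ of the components of $T'[X]$ joined to $z$ in $T'$ are adjacent in $G$ to a vertex of $N(X)-z$.

At most one inserted edge belongs to $X$. So by Lemma 4.2 it suffices to consider the edge $kz$ of a component $K$ blocked in the first step. Take an edge $k^*y$ of $T$ with $k^*\in K^*$ and $y\in N(X)-z$. There is a path from $k$ to $k^*$ consisting of a path in $T[K]$, the edge $g_K$, and a path in $T[K^*]$. We show that it survives in $T'$.

Suppose an edge $e$ of one of the two subpaths is removed. Then $e$ is the only edge of $T$ leaving a free component $L$ of a proper subcluster of $X$. So $L$ contains an end of that subpath. It cannot contain an end of $g_K$, which was chosen earlier. It cannot contain $k$ or $k^*$, since $kz$ or $k^*y$ would be a second edge of $T$ leaving $L$. This proves (∗).

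Now fix $X$ and $z$, and let $K$ be blocked in the second step. The neighbors of $K^*$ in $T'$ are anchors of clusters properly containing $X$. Let $Y$ be the smallest of these clusters, with anchor $y$. All edges of $T'$ leaving $K^*$ also leave $Y$. So $K^*$ is a component of $T'[Y]$ joined to $y$.

By (∗), with at most $2w$ exceptions for each $y$, the set $K^*$ is adjacent to some $x\in N(Y)-y$. This vertex is in $N(X)$. It differs from $z$, because $z\in Y$. Thus the connected set $K\cup K^*$ is adjacent to three distinct vertices $x,y,z$ outside $X$.

For a given pair $x,y$ there are at most two such sets, since three would give a $K_{3,3}$ minor. Hence $X$ has $O(w^2)$ blocked components, and Lemma 4.2 bounds the load of $T''$. ∎

The *tree-length* of a graph is the least $\lambda$ for which it has a tree decomposition in which any two vertices of a bag are at distance at most $\lambda$ in the graph. The next lemma is from [CDN]. We include the short argument.

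**Lemma 5.2.** Suppose a graph has treewidth at most $p\ge1$, and its cycle space over $GF(2)$ is generated by cycles of length at most $\ell\ge2$. Then its tree-length is at most $p\ell/2$.

**Proof.** Take an inclusion-minimal chordal supergraph whose cliques have at most $p+1$ vertices. Its maximal cliques are the bags of a tree decomposition. By [PS], the ends of any added edge lie in a clique $S$ that is a minimal separator of the original graph. That is, deleting $S$ leaves two components $C,C'$, each adjacent to every vertex of $S$.

Suppose $S$ splits into nonempty sets $S_1,S_2$ at distance more than $\ell/2$. Let $D$ be the set of edges between $S_1$ and $C$. A cycle of length at most $\ell$ that meets $D$ misses $S_2$, so it meets $D$ an even number of times. Hence every cycle does. But a cycle formed by joining a vertex of $S_1$ to a vertex of $S_2$ through $C$ and through $C'$ meets $D$ once. So no such split exists, and $S$ has diameter at most $p\ell/2$. ∎

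We use three more published results on planar graphs.

(P1) A planar dual of a graph of treewidth $w$ has treewidth at most $w+1$ [BMT].

(P2) There is an absolute constant $c$ with the following property. For any $\lambda\ge1$, the vertices of a planar graph can be partitioned into sets that induce connected subgraphs of diameter at most $\lambda$, so that vertices at distance at most $\lambda$ are at distance at most $c$ once the sets are contracted. This is the shortcut partition theorem of [CCL].

(P3) A planar graph of tree-length $\lambda$ has treewidth $O(\lambda)$ [DG].

**Theorem 5.1.** Every planar graph of treewidth $w\ge2$ has $\rho(G)=\Theta(\log w)$.

**Proof.** Such a graph has more than one spanning tree, so $\rho(G)\ge1$. Theorem 3.2 then gives the lower bound.

For the upper bound it suffices to change any spanning tree into $Q$ by $O(\log w)$ batches. Use Lemma 5.1 to reach a tree $T''$ of load $O(w^2)$. Let $H=T''\cup Q$. We show that $\rho(H)=O(\log w)$.

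Only $O(w^3)$ edges of $H$ leave any cluster. The cuts of the clusters generate the cut space of $H$. Indeed, the cut of a vertex $z$ is the sum of the cut of the cluster in which $z$ is distinguished and the cuts of the clusters anchored at $z$. So the cycle space of a planar dual $H^*$ is generated by cycles of length $O(w^3)$. By (P1) and Lemma 5.2, $H^*$ has tree-length at most some $\lambda=O(w^4)$.

Apply (P2) to $H^*$ with this $\lambda$. Let $R$ consist of a breadth-first tree of each part, so $R$ has depth at most $\lambda$. Replacing each vertex by its part in the tree decomposition shows that $H^*/R$ has tree-length at most $c$. By (P3) its treewidth is bounded by an absolute constant. Theorem 4.1 gives $\rho(H^*/R)=O(1)$. Finally, by Lemma 2.2,

$$\rho(H)=\rho(H^*)\le\rho(H^*/R)+4(1+\log_2\lambda)=O(\log w).\qquad∎$$
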